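\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage[round]{natbib}

\def\vzero{{\bm{0}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\cO{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Tight Bounds for Logistic Regression\\
with Large Stepsize Gradient Descent in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with a large constant stepsize $\eta$ for logistic
regression on $n$ points in the plane that are separable with margin $\gamma$.
Crawshaw and Liu showed that the loss falls to $1/(8\eta)$ at a time
$\tau \leq \cO(n/\gamma + \log(1/\gamma)/\gamma^2)$, however large $\eta$ is, and is
$\cO(1/(\eta\gamma^2(t-\tau)))$ at every later time $t$. We give a short,
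self-contained proof of their theorem under the same hypotheses. In place of an
analysis of oscillations, we use one stopping time and one invariant: once a step is
short compared to the progress already made, no small margin decreases for the rest
of the unstable phase. We also show, with the intermediate value theorem, that the
factor $\log(1/\gamma)$ is necessary. This determines the worst-case transition time
up to a universal constant.
\end{abstract}

\section{Introduction}
Gradient descent (GD) is often run with stepsizes too large to guarantee that the loss
decreases \citep{cohen2021gradient}. Logistic regression on separable data is one of
the few problems where this regime can be analyzed from start to finish: the loss may
fluctuate at first, but it eventually decreases monotonically, at a rate that improves
with the stepsize \citep{wu2024large}. In this paper, we give a simple account of how
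long the first phase lasts for two-dimensional data.

We absorb the labels into the inputs $\vx_1, \ldots, \vx_n \in \mathbb{R}^d$, write
$\ell(z) = \log(1+e^{-z})$, and minimize $F$ by GD:
\begin{equation} \label{eq:gd}
    F(\vw) = \frac{1}{n} \sum_{i=1}^n \ell(\langle \vw, \vx_i \rangle), \qquad
    \vw_{t+1} = \vw_t - \eta \nabla F(\vw_t), \qquad \vw_0 = \vzero.
\end{equation}
The following assumption is in force throughout.

\begin{assumption} \label{ass:data}
Every $\|\vx_i\| \leq 1$, and the maximum margin
$\gamma = \max_{\|\vw\|=1} \min_i \langle \vw, \vx_i \rangle$ is positive.
\end{assumption}

Let $\vw_*$ be the unit vector attaining $\gamma$, and note that $\gamma \leq 1$. The
\emph{stable transition time} is
\[
    \tau = \min \{ t \geq 0 : F(\vw_t) \leq 1/(8\eta) \}.
\]
For $d=2$ and large $\eta$, \citet{crawshaw2026tight} proved that
$\tau \leq \cO(n/\gamma + \log(1/\gamma)/\gamma^2)$. The bound does not involve
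$\eta$, so GD can reach any accuracy in a fixed number of iterations. Our main
contribution is a simpler proof of their theorem, which uses nothing beyond calculus.
We also close the logarithmic gap between this bound and their lower bound. Table
\ref{tab:bounds} compares the known results.

\paragraph{Notation} The symbols $\cO, \Omega, \Theta$ hide universal constants, and a
tilde on them also hides logarithmic factors. We write $[n] = \{1, \ldots, n\}$ and set
$\min \emptyset = \infty$.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
& Transition time for $d=2$ & Stepsize \\
\midrule
\citet{wu2024large} & $\widetilde{\cO}(\eta/\gamma^2)$ & $\eta \geq n$ \\
\citet{gong2026improved} & $\widetilde{\cO}(n/\gamma^4)$ &
    $\eta \geq \widetilde{\Omega}(1/\gamma^2)$ \\
\citet{wen2026tight} & at most a function of $n, \gamma$ &
    threshold depends on $n, \gamma$ \\
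\citet{musat2026gradient} & $\cO(n/\gamma^2)$ & threshold depends on the dataset \\
\citet{crawshaw2026tight} & $\cO(n/\gamma + \log(1/\gamma)/\gamma^2)$ &
    $\eta \geq \eta_0$ \\
\citet{crawshaw2026tight} & $\Omega(n/\gamma + 1/\gamma^2)$ & $\eta \geq \eta_1$ \\
\midrule
Theorem \ref{thm:upper} (new proof) & $\cO(n/\gamma + \log(1/\gamma)/\gamma^2)$ &
    $\eta \geq \eta_0$ \\
Theorem \ref{thm:lower} (new bound) & $\Omega(n/\gamma + \log(1/\gamma)/\gamma^2)$ &
    $\eta \geq \eta_1$ \\
\bottomrule
\end{tabular}
\caption{Bounds on the transition time in the plane. The first four rows specialize
results for general $d$. The loss level that defines the transition varies between
papers by a constant factor. The thresholds $\eta_0$ and $\eta_1$ are given in Theorems
\ref{thm:upper} and \ref{thm:lower}.}
\label{tab:bounds}
\end{table}

\subsection{Technical Overview}
We call $a_t^i = \langle \vw_t, \vx_i \rangle$ the \emph{margin} of $\vx_i$ at time $t$,
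and $\sigma(a_t^i)$ its \emph{weight}, where $\sigma(z) = -\ell'(z) = 1/(1+e^z)$. The GD
update is $\vw_{t+1} - \vw_t = \frac{\eta}{n} \sum_j \sigma(a_t^j) \vx_j$. In terms of
the gradient potential $G_t = \frac{1}{n} \sum_j \sigma(a_t^j) \in (0,1)$ and the
progress $\hat{w}_t = \langle \vw_t, \vw_* \rangle$, Assumption \ref{ass:data} gives
\begin{equation} \label{eq:step}
    \|\vw_{t+1} - \vw_t\| \leq \eta G_t, \qquad
    \hat{w}_{t+1} - \hat{w}_t \geq \eta \gamma G_t.
\end{equation}
The second inequality is the progress estimate for the perceptron
\citep{novikoff1962convergence}, in the form used by \citet{wu2024large}.

\paragraph{The Upper Bound}
Call step $t$ \emph{short} if $\eta G_t \leq \gamma \hat{w}_t/4$. By \eqref{eq:step},
any other step multiplies $\hat{w}_t$ by at least $1+\gamma^2/4$, so a short step comes
within $\widetilde{\cO}(1/\gamma^2)$ iterations. A short step cannot make a large margin
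small. Small margins increase, because in the plane the points with small margins all
lie on the same side of $\vw_*$. Hence no significant weight increases, and later steps
stay short up to a factor of two. From then on the small margins rise steadily, and it
remains to count the steps until they are nonnegative, and then until the loss is
$1/(8\eta)$.

\paragraph{The Lower Bound}
We interpolate between a symmetric dataset, on which GD never misclassifies a point, and
an asymmetric one, on which it does. For some dataset in between, the smallest margin
over a given time horizon is exactly zero. A zero margin can only occur before $\tau$.
It also causes a step of length $\Omega(\eta)$, and the trajectory needs
$\Omega(\log(1/\gamma)/\gamma^2)$ iterations before it has room for such a step without
misclassifying a point.

\subsection{Related Work}

\paragraph{Logistic Regression in the Plane}
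The closest work is \citet{crawshaw2026tight}, and Theorem \ref{thm:upper} is their
result. We keep three of their ideas. The first is that only points on one side of
$\vw_*$ have significant weight; our Lemma \ref{lem:rise} is a variant of their Lemma
2.4. The second is that geometric growth of $\hat{w}_t$ is responsible for the term
$\log(1/\gamma)/\gamma^2$. The third is to count the time to classify the data
separately from the time to reduce the loss afterwards. Section \ref{sec:previous}
explains what is different here. Our first hard dataset is a minor variant of theirs,
which builds on \citet{tyurin2025logistic}.

\paragraph{The Stable Phase}
The division into an unstable and a stable phase is due to \citet{wu2024large}. The
descent argument in Lemma \ref{lem:stable} follows \citet{wu2024large} and
\citet{crawshaw2025constant}. It is not new, and we include it to make the proof
complete.

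\paragraph{General Dimension}
\citet{gong2026improved} and \citet{wen2026tight} bound the transition time by a power
of $\log \eta$ in any dimension, using recursive decompositions of the trajectory. The
base case of \citet{gong2026improved} is a recursion for the reciprocal of the loss,
which is related to Step 3 of our Lemma \ref{lem:time}. \citet{musat2026gradient}
compare GD with its perceptron limit, for stepsizes above a threshold that depends on the
dataset. As Table \ref{tab:bounds} shows, none of these statements implies Theorem
\ref{thm:upper}. To our knowledge, its original proof is the only earlier one.

\section{Upper Bounding the Transition Time} \label{sec:upper}
In this section, we prove the theorem of \citet{crawshaw2026tight}, with their stepsize
threshold and smaller constants in the bound on $\tau$.

\subsection{Statement of Results}

\begin{theorem}[\citealp{crawshaw2026tight}, Theorem 2.1] \label{thm:upper}
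Let $d=2$ and $\eta \geq \eta_0 := \max\{n, (32/\gamma^2) \log(256/\gamma^2)\}$. Then
\begin{equation} \label{eq:tau}
    \tau \leq 4 + \frac{2n}{\gamma} + \frac{64 + 5 \log(8/\gamma^2)}{\gamma^2}
    = \cO \left( \frac{n}{\gamma} + \frac{\log(1/\gamma)}{\gamma^2} \right),
\end{equation}
and $F(\vw_t) \leq 8/(\eta \gamma^2 (t-\tau))$ for every $t > \tau$.
\end{theorem}

In \eqref{eq:tau}, the terms of order $1/\gamma^2$ are absorbed by $n/\gamma$ if
$\gamma \geq 1/2$, and by $\log(1/\gamma)/\gamma^2$ otherwise.

\subsection{Previous Approach: Last Oscillation vs First Short Step} \label{sec:previous}
The original proof cuts the trajectory at the last oscillation, that is, the last jump
of GD across the region where $F \leq 1/(8\eta)$. This requires estimating the width of
that region, measuring the progress made by a jump, and transferring this progress to the
iterations between jumps. The remaining time is bounded through a global estimate on the
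component of $\vw_t$ orthogonal to $\vw_*$, followed by two successive recursions for
$G_t$ with error terms.

We cut at the first short step instead. Geometric growth before the cut then holds by
definition, and one inequality (Lemma \ref{lem:invariant}) governs the margins after it.
Oscillations play no role. We need no bound on the orthogonal component, since a point
that becomes misclassified is at most one step away from margin zero. Finally, we sum the
exponential loss over the points whose margins are still small at the \emph{end} of the
time interval, which gives a single recursion without error terms.

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Notation} Assume $d=2$ and $\eta \geq \eta_0$. Let $\vv_*$ be a unit vector
orthogonal to $\vw_*$, and set $\tilde{w}_t = \langle \vw_t, \vv_* \rangle$ and
$\tilde{x}_i = \langle \vx_i, \vv_* \rangle$. Define a margin level and the time of the
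first short step by
\[
    M = \eta \gamma^2/4, \qquad
    s = \min \{ t \geq 1 : \eta G_t \leq \gamma \hat{w}_t/4 \}.
\]
By \eqref{eq:step} and $G_0 = 1/2$, the sequence $\hat{w}_t$ increases, and
$\gamma \hat{w}_t \geq 2M$ for $t \geq 1$. Since
$\langle \vx_i, \vx_j \rangle \geq \gamma^2 + \tilde{x}_i \tilde{x}_j$, every margin
satisfies
\begin{equation} \label{eq:increment}
    a_{t+1}^i - a_t^i \geq \eta \gamma^2 G_t
    + \frac{\eta}{n} \sum_{j=1}^n \sigma(a_t^j) \tilde{x}_i \tilde{x}_j.
\end{equation}
We will use the elementary inequalities
\begin{equation} \label{eq:compare}
    \sigma(z) \leq \ell(z) \leq e^{-z} \quad (z \in \mathbb{R}), \qquad
    e^{-z} \leq 2\sigma(z) \quad (z \geq 0).
\end{equation}
Before the transition, points with margin at least $M$ are negligible, in the sense that
\begin{equation} \label{eq:negligible}
    e^{-M} \leq \frac{\gamma^2}{32\eta} \leq \frac{\gamma^2 G_t}{2}
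    \qquad (t < \tau).
\end{equation}
For the first inequality, $\eta \geq \eta_0$ gives
$e^M \geq (M/2) e^{M/2} \geq (\eta\gamma^2/8)(256/\gamma^2)^4 \geq 32\eta/\gamma^2$. For
the second, either some margin is negative and $G_t \geq 1/(2n) \geq 1/(2\eta)$, or none
is and \eqref{eq:compare} gives $G_t \geq F(\vw_t)/2 > 1/(16\eta)$.

\medskip
We begin with the one geometric fact that the proof needs.

\begin{lemma}[Small Margins Rise] \label{lem:rise}
If $1 \leq t < \tau$ and $a_t^i < \gamma \hat{w}_t$, then
\[
    a_{t+1}^i - a_t^i \geq \frac{\eta \gamma^2}{2} G_t
    + \frac{\eta}{n} \sigma(a_t^i) \tilde{x}_i^2.
\]
\end{lemma}

\begin{proof}
Every $j \in [n]$ has $a_t^j \geq \gamma \hat{w}_t + \tilde{w}_t \tilde{x}_j$, so the
hypothesis forces $\tilde{w}_t \tilde{x}_i < 0$. If $\tilde{x}_i \tilde{x}_j < 0$, then
$\tilde{w}_t \tilde{x}_j > 0$, and so $a_t^j \geq \gamma \hat{w}_t \geq M$. By
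\eqref{eq:negligible}, the negative terms in \eqref{eq:increment} therefore contribute at
least $-\eta e^{-M} \geq -\eta \gamma^2 G_t/2$ in total. Of the other terms in the sum,
keep only $j=i$.
\end{proof}

The next lemma is the heart of the proof. It shows that one short step controls the rest
of the unstable phase.

\begin{lemma}[Invariant] \label{lem:invariant}
If $s \leq t < \tau$, then for every $i \in [n]$,
\begin{equation} \label{eq:invariant}
    a_{t+1}^i \geq \min \left\{ M, \; a_t^i + \frac{\eta \gamma^2}{2} G_t \right\}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$. Applying \eqref{eq:invariant} at times $s, \ldots, t-1$ gives
$a_t^i \geq \min\{M, a_s^i\}$ for all $i$, which is trivial when $t=s$. Hence
$G_t \leq G_s + e^{-M} \leq G_s + G_t/2$ by \eqref{eq:negligible}, and
\[
    \eta G_t \leq 2 \eta G_s \leq \gamma \hat{w}_s/2 \leq \gamma \hat{w}_t/2.
\]
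If $a_t^i \geq \gamma \hat{w}_t$, then \eqref{eq:step} gives
$a_{t+1}^i \geq a_t^i - \eta G_t \geq \gamma \hat{w}_t/2 \geq M$. Otherwise Lemma
\ref{lem:rise} applies.
\end{proof}

We can now count iterations.

\begin{lemma}[Transition Time] \label{lem:time}
The bound \eqref{eq:tau} holds.
\end{lemma}

\begin{proof}
\textbf{Step 1: Reaching a short step.} For $1 \leq t < s$ we have
$\gamma \hat{w}_t/4 < \eta G_t < \eta$. Thus $\hat{w}_t < 4\eta/\gamma$, and
$\hat{w}_{t+1} \geq (1+\gamma^2/4) \hat{w}_t \geq e^{\gamma^2/5} \hat{w}_t$ by
\eqref{eq:step}. Since $\hat{w}_1 \geq \eta\gamma/2$, every such $t$ satisfies
$e^{(t-1)\gamma^2/5} < 8/\gamma^2$. Therefore
\[
    s \leq 2 + 5 \log(8/\gamma^2)/\gamma^2.
\]

\textbf{Step 2: Classifying the data.} Let $r = s + \lceil 2n/\gamma \rceil$. We claim
that no margin is negative at a time $t$ with $r \leq t < \tau$. Suppose that
$a_t^i < 0$. Since $a_0^i = 0$, there is $k \in [1,t]$ with $a_{k-1}^i \geq 0$ and
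$a_k^i, \ldots, a_t^i < 0$. Then $k \leq s$ by \eqref{eq:invariant}, and
$a_k^i \geq -\eta |\tilde{x}_i|$ by \eqref{eq:increment}. At each time $u \in [k,t)$ we
have $\sigma(a_u^i) \geq 1/2$ and $G_u \geq 1/(2n)$, so Lemma \ref{lem:rise} gives
\[
    a_{u+1}^i - a_u^i \geq \frac{\eta (\gamma^2 + \tilde{x}_i^2)}{4n}
    \geq \frac{\gamma}{2n} \cdot \eta |\tilde{x}_i|.
\]
There are $t-k \geq 2n/\gamma$ such times, so $a_t^i \geq 0$, a contradiction.

\textbf{Step 3: Reducing the loss.} Fix any $T$ with $r \leq T < \tau$, and define
\[
    B = \{ i \in [n] : a_T^i < M \}, \qquad
    L_t = \frac{1}{n} \sum_{i \in B} e^{-a_t^i}.
\]
By \eqref{eq:compare} and \eqref{eq:negligible},
$L_T \geq F(\vw_T) - e^{-M} > 1/(16\eta)$; in particular, $B$ is not empty. Let
$r \leq t < T$. By \eqref{eq:invariant}, a margin that is at least $M$ at time $t+1$ is
still at least $M$ at time $T$. So every $i \in B$ has $a_{t+1}^i < M$, and
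\eqref{eq:invariant} then gives $a_{t+1}^i \geq a_t^i + \eta\gamma^2 G_t/2$. Also
$L_t \leq 2G_t$, by Step 2 and \eqref{eq:compare}. Hence
\[
    \frac{1}{L_{t+1}} \geq \frac{e^{\eta \gamma^2 G_t/2}}{L_t}
    \geq \frac{1 + \eta \gamma^2 G_t/2}{L_t}
    \geq \frac{1}{L_t} + \frac{\eta \gamma^2}{4}.
\]
Summing over $t$ gives $(T-r)\eta\gamma^2/4 \leq 1/L_T < 16\eta$, that is,
$T < r + 64/\gamma^2$. We conclude that
$\tau \leq r + 1 + 64/\gamma^2 \leq s + 2 + 2n/\gamma + 64/\gamma^2$, and Step 1
finishes the proof.
\end{proof}

The rate after the transition comes from a standard descent argument, which completes the
proof of Theorem \ref{thm:upper}. It needs only $\eta \geq n$.

\begin{lemma}[Stable Phase] \label{lem:stable}
For any $d$ and any $\eta \geq n$, all margins are positive at every time $t \geq \tau$,
and $F(\vw_t) \leq 8/(\eta\gamma^2(t-\tau))$ for $t > \tau$.
\end{lemma}

\begin{proof}
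Write $F_t = F(\vw_t)$, and suppose that $F_t \leq 1/(8\eta)$. Then
$\ell(a_t^i) \leq nF_t < \log 2$, so all margins are positive, and
$F_t/2 \leq G_t \leq F_t$ by \eqref{eq:compare}. By \eqref{eq:step}, we have
$\|\vw_{t+1} - \vw_t\| \leq 1/8$ and $\|\nabla F(\vw_t)\| \geq \gamma G_t$. Since
$0 \leq \ell''(z) \leq e^{-z}$, on the segment from $\vw_t$ to $\vw_{t+1}$ we have
$\|\nabla^2 F\| \leq \frac{1}{n} \sum_i e^{1/8 - a_t^i} \leq 2e^{1/8} G_t \leq 1/\eta$.
Taylor's theorem now gives
\[
    F_{t+1} \leq F_t - \frac{\eta}{2} \|\nabla F(\vw_t)\|^2
    \leq F_t - \frac{\eta\gamma^2}{8} F_t^2.
\]
In particular $F_{t+1} \leq F_t$, so by induction all of this holds for every
$t \geq \tau$. Dividing by $F_t F_{t+1}$ yields
$1/F_{t+1} \geq 1/F_t + \eta\gamma^2/8$, and summing from $\tau$ gives the rate.
\end{proof}

\section{Lower Bounding the Transition Time} \label{sec:lower}
In this section, we show that the logarithm from Step 1 above cannot be removed.
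\citet[Theorem 3.1]{crawshaw2026tight} proved $\tau \geq \Omega(n/\gamma + 1/\gamma^2)$
under the hypotheses of the following theorem.

\begin{theorem} \label{thm:lower}
Let $0 < \gamma \leq 1/6$, $n \geq 2$, and
$\eta \geq \eta_1 := \max\{n, (32/\gamma^2)\log(3/\gamma)\}$. Some dataset of $n$ points
in $\mathbb{R}^2$ satisfies Assumption \ref{ass:data} with maximum margin $\gamma$ and
has
\[
    \tau \geq \Omega \left( \frac{n}{\gamma} + \frac{\log(1/\gamma)}{\gamma^2} \right).
\]
\end{theorem}

Since $\eta_1 \leq \eta_0$, the worst-case transition time in the plane is
$\Theta(n/\gamma + \log(1/\gamma)/\gamma^2)$ whenever $\gamma \leq 1/6$, $n \geq 2$, and
$\eta \geq \eta_0$.

We use one dataset for each term. In both, the points lie in the unit ball, have first
coordinate $\gamma$, and contain $(\gamma, 0)$ in their convex hull. So the maximum
margin is exactly $\gamma$, with $\vw_* = (1,0)$, and we take $\vv_* = (0,1)$. By Lemma
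\ref{lem:stable}, a nonpositive margin at time $t$ implies $\tau > t$.

\begin{lemma}[Slow Classification] \label{lem:lb_n}
Under the hypotheses of Theorem \ref{thm:lower}, some such dataset has
$\tau > n/(16\gamma)$.
\end{lemma}

\begin{proof}
Adapting \citet{crawshaw2026tight}, take $\vx_1 = (\gamma, -\gamma)$ and
$\vx_j = (\gamma, 2/3)$ for $j \geq 2$. Then
$\langle \vx_1, \vx_j \rangle \leq -\gamma/2$ for $j \geq 2$. These points never raise
the margin of $\vx_1$, and in the first step they lower it by at least
$\eta\gamma(n-1)/(4n) \geq \eta\gamma/8$. The point $\vx_1$ raises its own margin by at
most $2\eta\gamma^2/n$ per step. So $a_t^1 \leq 0$ for all $t \leq n/(16\gamma)$.
\end{proof}

The second dataset depends on $\eta$. We find it by shooting, as one does for boundary
value problems.

\begin{lemma}[A Late Zero Margin] \label{lem:lb_log}
Under the hypotheses of Theorem \ref{thm:lower}, if $\gamma \leq 1/120$, then some such
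dataset has $\tau > \log(1/\gamma)/(40\gamma^2)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Choosing the dataset.} Let $k = \lfloor n/2 \rfloor \geq n/3$. For
$\theta \in [1/4, 1/2]$, take $k$ copies of $(\gamma, 1/2)$, $k$ copies of
$(\gamma, -\theta)$, and one copy of $(\gamma, 0)$ if $n$ is odd. Then
$\hat{w}_1 = \eta\gamma/2$ and $\hat{w}_{t+1} = \hat{w}_t + \eta\gamma G_t$. Let
$T = \lceil \log(1/\gamma)/(40\gamma^2) \rceil$, and consider the continuous function
\[
    \mu(\theta) = \min \{ a_t^i : 1 \leq t \leq T, \ i \in [n] \}.
\]
For $\theta = 1/2$, symmetry gives $\tilde{w}_t = 0$ for all $t$, so $\mu(1/2) > 0$. For
$\theta = 1/4$, we have $\tilde{w}_1 = \eta k/(8n) \geq \eta/24$, so
$\mu(1/4) \leq \eta\gamma^2/2 - \eta/96 < 0$. Fix $\theta$ with $\mu(\theta) = 0$. No
margin is negative up to time $T$, and some margin is zero at a time $t \in [1,T]$. Thus
$\tau > t$, and it suffices to show that $t = T$. Suppose instead that $t < T$.

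\textbf{Step 2: Bounding the steps.} Let $1 \leq u < T$. The margins at times $u$ and
$u+1$ are nonnegative, so $|\tilde{w}_u| \leq 4\gamma\hat{w}_u$ and
$|\tilde{w}_{u+1}| \leq 4\gamma\hat{w}_{u+1}$. Hence
\begin{equation} \label{eq:room}
    |\tilde{w}_{u+1} - \tilde{w}_u| \leq 8\gamma\hat{w}_u + 4\eta\gamma^2 G_u.
\end{equation}
Let $h$ be the contribution to $G_u$ of the points with
$\tilde{w}_u \tilde{x}_i \geq 0$. Their margins are at least $\eta\gamma^2/2$, so
$h \leq e^{-\eta\gamma^2/2} \leq (\gamma/3)^{16}$, and therefore
$\eta h \leq \eta\gamma^2/2 \leq \gamma\hat{w}_u$. The other points, if any, are copies
of one vector with $|\tilde{x}_i| \geq 1/4$. As all points have
$|\tilde{x}_i| \leq 1/2$,
\[
    |\tilde{w}_{u+1} - \tilde{w}_u| \geq \frac{\eta (G_u - h)}{4} - \frac{\eta h}{2}
    \geq \frac{\eta G_u}{4} - \gamma\hat{w}_u.
\]
Together with \eqref{eq:room} and $4\gamma^2 \leq 1/40$, this gives
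$\eta G_u \leq 40\gamma\hat{w}_u$. It follows that
$\hat{w}_{u+1} \leq (1+40\gamma^2)\hat{w}_u$ for all such $u$, and so
\[
    G_t \leq 40\gamma\hat{w}_t/\eta \leq 20\gamma^2 e^{40\gamma^2 t}
    < 20\gamma \leq 1/6,
\]
where the strict inequality uses $t \leq T-1$. On the other hand, $(\gamma,0)$ has
positive margin at time $t$, so the zero margin is shared by $k$ points. This gives
$G_t \geq k/(2n) \geq 1/6$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\gamma > 1/120$, then $\log(1/\gamma)/\gamma^2 = \cO(1)$ and Lemma \ref{lem:lb_n}
suffices. Otherwise, use whichever of Lemmas \ref{lem:lb_n} and \ref{lem:lb_log} gives
the larger bound.
\end{proof}

\section{The Obstruction in Higher Dimensions}
The only essential use of $d=2$ in Section \ref{sec:upper} is the sign argument in Lemma
\ref{lem:rise}: two numbers that both have negative product with $\tilde{w}_t$ have
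positive product with each other. For $d \geq 3$, the orthogonal components are vectors
and this implication fails, so two points with small margins can push against each other.
No other argument can recover the theorem there. \citet{wen2026tight} show that, for fixed
$n, d \geq 3$ and sufficiently small fixed $\gamma$, the worst-case transition time grows
as $(\log \eta)^{\min\{n,d\}-2}$ when $\eta \to \infty$, up to factors depending on $n$
and $\gamma$. We do not know the sharp form of those factors.

\end{document}
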